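# A Cubic Width–Loop Trade-off for All-Pairs Hidden-Graph Reachability in Looped Threshold Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. showed that a looped transformer with $n$ Boolean tokens and width $2n$ computes all-pairs reachability in logarithmically many loops, with part of the graph hidden in its weights. They left open whether linear width is necessary. We answer this question for their one-layer, single-head architecture, allowing arbitrary real weights and a readout at every loop. Suppose that $n$ is a power of two, the context edges end in at most $r$ vertices, and $T\ge n^{\varepsilon}$ loops are available for a fixed $\varepsilon>0$. Then the optimal width is
$$\Theta\Big(r+\frac{n}{(T\log n)^{1/3}}+n^{1/3}\Big).$$
When the middle term dominates, dividing the width by $\kappa$ costs $\Theta(\kappa^3/\log n)$ loops. Storage capacity accounts for only $\kappa^2/\log n$ of them, and that many do suffice for a single query with an empty context. The cubic lower bound comes from a square-root law: one run with $P$ real parameters and $S$ bits of state reveals only $O(\sqrt{TSP\log(TS)})$ bits about the weights. The matching construction uses $O(\kappa^2)$ bits per weight, which is also necessary.

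## 1 Introduction

A looped language model (LoopLM) applies one block of weights many times, in the hope that computation can replace parameters. Zhu et al. [1] train such models at scale. They support their experiments with a theorem about a knowledge graph that is split between the weights and the context. In their construction, a single run on $n$ tokens of width $2n$ answers every reachability query in $O(\log n)$ loops. They note that this does not show linear width to be necessary for every representation.

If all the answers must sit in the final Boolean state, linear width is forced, because they carry $\Omega(n^2)$ bits. But a LoopLM has a readout at every loop, so a narrow model can give its answers gradually. Real weights can also hold many bits each. Neither the size of the output nor the number of parameters therefore settles the matter. We ask:

> **How much width can additional loops replace when the knowledge graph is stored in the weights?**

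We determine the answer in the architecture of [1], up to a constant factor whenever the number of loops is at least $n^{\Omega(1)}$. The analysis separates two questions:

1. How many loops does a narrow model need to recall any one stored fact?
2. How many does it need to bring out all of them in one run?

### Our Contribution

All results concern the architecture of [1], with $n$ tokens, Boolean states, one head and square weight matrices.

- **A square-root law for latent trajectories.** The information that one run reveals about arbitrary real weights grows at most as $\sqrt T$, up to a logarithmic factor. The usual layer-by-layer count gives a bound linear in $T$.
- **The optimal width for hidden-graph reachability.** We give upper and lower bounds in terms of the loop count, the size of the context and the weight precision. They match for $T\ge n^\varepsilon$. They are within a factor $O((\log n)^{1/3})$ for all $T\ge C\log n$.
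- **A gap between storage and retrieval.** For $n^\varepsilon\le\kappa\le n^{2/3}$, width $\Theta(n/\kappa)$ and an empty context, one query takes $\Theta(\kappa^2/\log n)$ loops. All pairs take $\Theta(\kappa^3/\log n)$. So no bound on storage capacity alone can give our lower bound.
- **A cost of weight tying at every precision.** Reproducing all the hidden states of $L$ untied layers of width $2n$ can require $\Omega(L^2/\log(nL))$ loops at width $O(n)$.

## 2 Related Works

Earlier theory treats a loop either as a step of parallel computation or as another chance to read the weights.

**Perspective 1: Loops as Parallel Time.** Logarithmic depth suffices for graph connectivity in several transformer models [2, 3], and Yehudai et al. [4] study how width can replace depth on graph tasks. In these works the graph is in the input. Zhu et al. [1] add a graph stored in the weights. Our construction reuses their repeated squaring and their implementation of Boolean OR by softmax.

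Looped transformers can also run programs [5], and they can simulate untied layers when made wider [6, 7]. Our programming lemma gives each instruction its own block of coordinates, as Xie et al. [7] do for each layer.

**Perspective 2: Loops as Access to Stored Bits.** Experiments find that looping leaves learned capacity unchanged [1, 8]. In the worst case, however, depth lets a network extract more digits from a real weight [9]. Yang, Srebro and Li [10] prove nearly tight VC bounds of this kind for hard-attention transformers, using the context to extract many bits per layer. Related frontiers for approximation by looped networks appear in [11].

For recurrent threshold networks with $w$ weights and $k$ steps, Koiran and Sontag [12] bound the VC dimension by $O(\min\{wk\log wk,\ w^2+w\log wk\})$. Adapted to our problem, these arguments give $\Omega(\kappa^2/\log n)$ loops and width $\Omega(n^{1/3})$. To our knowledge, they are the strongest bounds previously available for real weights.

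We obtain the third power of $\kappa$ by combining sign-pattern counting with checkpoints. Guessing checkpoints and treating the segments in parallel goes back to Nepomnjaščiĭ [13]. Charging for the state at segment boundaries is central to the time–space trade-offs of Borodin and Cook [14].

## 3 Reachability with a Hidden Graph

### 3.1 Looped Architecture

Throughout, $n\ge2$ is a power of two and $\log$ has base two. Other graph sizes can be padded with isolated vertices. Brackets $[\,\cdot\,]$ around an inequality denote its entrywise indicator.

A state is a matrix $H\in\{0,1\}^{d\times n}$ whose columns are the tokens. With $\tau=1/(2n)$, one loop is the map $F$ given by
$$H'=\big[H+VH\,\mathrm{softmax}_{\rm col}(H^\top K^\top QH)>\tau\big],$$
$$F(H)=\big[H'+W_2\,\mathrm{ReLU}(W_1H')>\tau\big].$$
All five weight matrices are in $\mathbb R^{d\times d}$. This is the architecture of [1] at a general width $d$. It has $S=nd$ bits of state and $P=5d^2$ parameters. A *trajectory* is a sequence $(H_0,\dots,H_T)$ with $H_{t+1}=F(H_t)$.

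A weight has *precision $p$* if it is a multiple of $2^{-p}$ of magnitude at most $2^p$. Precision $\infty$ means an arbitrary real number.

### 3.2 Representations

The hidden graph $G$ and the context graph $G_{\rm ctx}$ are directed graphs on the same $n$ vertices. We call $G_{\rm ctx}$ an *$r$-context* if its edges end in at most $r$ distinct vertices. Any context with at most $r$ edges qualifies, and $r=n$ is the setting of [1].

**Definition 1 (Optimal width).** A *representation* consists of an encoder and a decoder, both independent of $G$. The encoder maps $G_{\rm ctx}$ to $H_0$. The decoder maps a trajectory and a pair of vertices $(x,y)$ to a bit.

The width $d^*(n,r,T,p)$ is the least $d$ for which some representation has the following property. For every $G$ there are weights of precision $p$ such that, for every $r$-context and every pair $(x,y)$, the decoder reports whether $x$ reaches $y$ in $G+G_{\rm ctx}$.

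As in [1], the run does not depend on the query. We also consider runs that do.

**Definition 2 (Several prompts).** The width $d_m(n,T)$ is defined in the same way for the empty context and real weights, except that there are $m$ initial states. Each pair $(x,y)$ is assigned one of them, independently of $G$, and is decoded from its trajectory. With $m=n^2$, the prompt can name the query.

Our lower bounds allow any decoder. Our constructions read each answer from one predetermined coordinate at one predetermined loop.

## 4 Understanding How Loops Replace Width

Formal statements and proofs are in Appendix A.

### 4.1 One run reveals knowledge at a square-root rate

**Theorem 1 (Informal).** As the real weights vary, the $T$-loop trajectories from a fixed initial state number at most $2^{O(\sqrt{TSP\log(TS)})}$.

To describe a trajectory, write down every $L$-th state, at a cost of $TS/L$ bits. Then advance all the segments together. They use the same weights, so one step of all of them costs only $O(P\log(TS))$ bits. Balancing the two costs gives the theorem.

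### 4.2 All pairs take a cubic number of loops

**Theorem 2 (Informal).** Fix $\varepsilon>0$. For large $n$, $T\ge n^\varepsilon$ and $p\ge C\log n$,
$$d^*(n,r,T,p)=\Theta\Big(r+\frac n{(T\log n)^{1/3}}+n^{1/3}+\frac n{\sqrt p}\Big).$$

The construction shows where the cube comes from. At width $n/\kappa$, each weight holds $\kappa^2$ bits. The model reads a weight by successive comparisons and keeps the digits found so far in its state. The state has room for only a $1/\kappa$ fraction of all the digits. The model therefore reads $\kappa$ batches, each in $O(\kappa^2/\log\kappa)$ loops. Theorem 1 shows that no other encoding of the graph does substantially better.

### 4.3 One pair takes a quadratic number of loops

**Theorem 3 (Informal).** Fix $\varepsilon>0$. For large $n$, $T\ge n^\varepsilon$ and $1\le m\le n^2$,
$$d_m(n,T)=\Theta\Big(\frac n{(T\log n)^{1/2}}+\frac n{(mT\log n)^{1/3}}+n^{1/3}\Big).$$

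The table compares the regimes for a power of two $\kappa$ with $n^\varepsilon\le\kappa\le n^{2/3}$. Here $C_0$ is a sufficiently large constant.

| Task | Width | Loops |
|---|---|---|
| All pairs, any context [1] | $2n$ | $O(\log n)$ |
| One pair named in the prompt, empty context | $C_0n/\kappa$ | $\Theta(\kappa^2/\log n)$ |
| All pairs in one run, $r\le n/\kappa$ | $C_0n/\kappa$ | $\Theta(\kappa^3/\log n)$ |

### 4.4 Discussion: storage and retrieval multiply

Suppose a model stores $M$ arbitrary bits and displays them over $m$ runs. The formal version of Theorem 1 rearranges to
$$T\ \ge\ \frac1{9\lambda}\cdot\frac MP\cdot\frac{M}{mS},\qquad \lambda=\log(44\,mTnd^3).$$
The factor $M/P$ is the number of bits stored per parameter. The factor $M/(mS)$ is the output of one run, measured in states. In this model, the cost of dense storage is paid again for every state's worth of knowledge that a run displays.

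Zhu et al. also ask whether reusing weights gives the benefits of untied depth. If the intermediate states must be reproduced, there is a quadratic obstruction at every precision.

**Corollary 4.** Let $L\ge1$. There is a family of untied $L$-layer models of width $2n$, with weights in $\{0,\pm1\}$ and a common input, for which the following holds. Suppose that a fixed decoder recovers all $L$ hidden states of each member from the trajectory of some looped model of width $O(n)$ on $n$ tokens, started at a fixed state. Then $T=\Omega(L^2/\log(nL))$.

## 5 Conclusion

With $n$ Boolean tokens, the linear width in [1] is optimal up to a constant factor for unrestricted contexts. For small contexts, and with a readout at every loop, it can be lowered as far as $\Theta(n^{1/3})$. The price is a cubic number of loops and a quadratic number of bits per weight. It remains open whether a query with a one-bit answer and a nonempty context can also force the cubic cost.

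## A Theory: width against loops

**Theorem 5 (Square-root law).** Fix $m\ge1$ initial states and $T\ge1$, and put $\lambda=\log(44\,mTnd^3)$. Let $\mathcal N$ be the number of $m$-tuples of trajectories obtained as the real weights vary. Then
$$\log\mathcal N\le\min\Big\{TP\lambda,\ \ 3\sqrt{mTSP\lambda},\ \ 7PS\Big\}.$$

**Theorem 6 (Optimal width).** There is an absolute constant $C$ such that the following holds. Let $n\ge2$ be a power of two, $0\le r\le n$, $1\le m\le n^2$, $T\ge C\log n$ and $C\log n\le p\le\infty$. Define
$$f(z)=r+\frac n{(Tz)^{1/3}}+n^{1/3}+\frac n{\sqrt p},\qquad f_m(z)=\frac n{(Tz)^{1/2}}+\frac n{(mTz)^{1/3}}+n^{1/3}.$$
Then, with absolute implied constants,
$$\Omega(f(\log n))\le d^*(n,r,T,p)\le O(f(\log T)),$$
$$\Omega(f_m(\log n))\le d_m(n,T)\le O(f_m(\log T)).$$

Theorems 1–3 are special cases of these two statements.

### A.1 Counting trajectories

We use Warren's bound [15] in the form given in [16]. If $h\ge v$, then $h$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8e\Delta h/v)^v$ sign vectors in $\{-,0,+\}^h$. Repeating each polynomial $v$ times gives the bound $(8e\Delta h)^v$ for every $h\ge1$.

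**Lemma 7.** For any fixed states $H^1,\dots,H^\ell$, the tuple $(F(H^1),\dots,F(H^\ell))$ takes at most $\Pi(\ell)=(44\,\ell nd^3)^P$ values as the weights vary.

*Proof.* Put $h=\ell nd$.

**The attention step.** We substitute $z_{ab}=\exp((K^\top Q)_{ab})$, as is done for sigmoid networks with discrete inputs in [17]. After clearing the positive softmax denominator, $H'_{ij}=1$ exactly when
$$\sum_{k}\Big(\prod_{a,b}z_{ab}^{H_{ak}H_{bj}}\Big)\big(H_{ij}+(VH)_{ik}-\tau\big)>0.$$
For fixed Boolean $H$, the left side is a polynomial of degree at most $2d^2$ in the $2d^2$ variables $(z,V)$. There are $h$ such polynomials. So the intermediate states take at most $(16ed^2h)^{2d^2}$ values.

**The MLP step.** Fix the intermediate states. The $h$ hidden pre-activations are linear in $W_1$, so they have at most $(8eh)^{d^2}$ sign vectors. Fix one of these. The $h$ output tests are now quadratic in $(W_1,W_2)$, so they have at most $(16eh)^{2d^2}$ outcomes.

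The product of the three counts is at most $(16ed^2h)^{5d^2}\le\Pi(\ell)$. ∎

*Proof of Theorem 5.*

**Checkpoints.** Fix an integer $L\ge1$. In each run, specify the states at the positive multiples of $L$ below $T$. There are at most $2^{mS(\lceil T/L\rceil-1)}$ choices. The runs now split into at most $mT$ segments. Each segment has a known first state and at most $L$ steps.

**Advancing all segments together.** Suppose the current state of every segment is known. The next states are the images of at most $mT$ known states under one map $F$. By Lemma 7, they have at most $\Pi(mT)=2^{P\lambda}$ joint values. After at most $L$ such choices, every trajectory is determined. Hence
$$\log\mathcal N\le mS\big(\lceil T/L\rceil-1\big)+LP\lambda.\tag{1}$$

**Choosing the segment length.** Taking $L=T$ gives the first bound.

For the second, put $B=\sqrt{mTSP\lambda}$. If $mTS\le P\lambda$, the trivial count gives $\log\mathcal N\le mTS\le B$. Otherwise $P\lambda\le B$, and we take $L=\lceil\sqrt{mTS/(P\lambda)}\rceil$. The right side of (1) is then at most $B+(B+P\lambda)\le3B$.

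Finally, the trajectories are determined by the action of $F$ on all $2^S$ states. Therefore
$$\log\mathcal N\le\log\Pi(2^S)\le P(S+6+3\log S)\le7PS.\qquad∎$$

### A.2 Lower bounds

*Proof of the lower bounds in Theorem 6.*

**The hidden graph.** Split the vertices into two halves, and consider all graphs $G$ whose edges go from the first half to the second. With the empty context, these $2^{n^2/4}$ graphs have distinct reachability relations. The decoder is independent of $G$, so they must give distinct tuples of trajectories. Thus $\log\mathcal N\ge n^2/4$, and Theorem 5 yields
$$Td^2\lambda\ge\frac{n^2}{20},\qquad mTd^3\lambda\ge\frac{n^3}{720},\qquad d^3\ge\frac n{140}.\tag{2}$$

We may assume $d\le n$. If $T\le n^2$, then $\lambda=O(\log n)$, and (2) gives $d=\Omega(f_m(\log n))$. If $T>n^2$, the terms involving $T$ are at most $n^{1/3}$, and the last inequality in (2) suffices. The case $m=1$ gives the second and third terms of $f$.

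**The precision.** There are at most $2^{(2p+2)P}$ choices of weights of precision $p$. The graphs above need distinct choices, so $d\ge n/\sqrt{80p}$.

**The context.** Let $G$ be empty. Consider the contexts whose edges go from the first half to $r'=\min\{r,n/2\}$ fixed vertices of the second half. There are $2^{r'n/2}$ of them, and they need distinct initial states. Hence $d\ge r'/2\ge r/4$. ∎

The loop lower bounds in the table of Section 4.3 are the first two inequalities in (2).

*Proof of Corollary 4.* Choose arbitrary matrices $A_1,\dots,A_L\in\{0,1\}^{n\times n}$. The common input has upper half $I_n$ and lower half $0$. Layer $t$ has
$$Q=K=V=0,\qquad W_1=I_{2n},\qquad W_2=\begin{bmatrix}0&0\\A_t&-I_n\end{bmatrix}.$$
It replaces the lower half of the state by $A_t$.

The looped models must therefore produce $2^{Ln^2}$ distinct trajectories. Theorem 5 gives $T\ge L^2n^3/(45d^3\lambda)$. Either $T\ge L^2$, or $\lambda=O(\log(nL))$ and the claim follows from $d=O(n)$. ∎

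### A.3 Programming one looped layer

We describe the constructions as programs. Token $j$ holds a vector $\xi_j\in\{0,1\}^v$, one coordinate of which is always $1$. A line of a program has one of three forms.

- **Local:** replace every $\xi_j$ by $[B\xi_j>0]$, for a fixed matrix $B$.
- **Attention:** overwrite designated coordinates of every $\xi_j$ by $\big[\sum_k\exp(\xi_k^\top W\xi_j)\,U\xi_k>0\big]$, for fixed matrices $W$ and $U$.
- **Branch:** go to one of two lines, according to a bit on which all tokens agree.

Local and attention lines each have a fixed successor. A finished program repeats an identity line.

**Lemma 8.** A program with $k$ lines is executed, one line per loop, by a looped transformer of width $4kv$. If the program's matrices have precision $p$, the transformer has precision $O(p+\log n)$.

*Proof.* Give each line a bank of $2v$ coordinates. We maintain that, before a line runs, its bank holds $(\xi_j,0)$ and all other coordinates are zero.

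**One attention step.** Take $K=I$. Let $Q$ be block diagonal, with the score matrix of each attention line acting on the first half of that line's bank. For such a line, let $V$ send $\xi$ to $U\xi+\tau\mathbf 1$ in the second half of the bank. The constant coordinate supplies the term $\tau\mathbf 1$. All other entries of $Q$ and $V$ are zero.

Softmax weights sum to one, so thresholding puts the required bits in the second half. Every other coordinate is unchanged, because $0<\tau<1$.

**One MLP step.** Use one hidden unit to copy each coordinate of each bank. For a branch on a bit $\phi$, add the units $\mathrm{ReLU}(\xi[i]+\phi-1)$ and $\mathrm{ReLU}(\xi[i]-\phi)$ for each $i$. Here $1$ denotes the constant coordinate of that bank. All units of an inactive bank vanish.

The output matrix subtracts the copies from the active bank. It then adds the following to the first half of the successor's bank:

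- for a local line, $B\xi+\tau\mathbf 1$;
- for an attention line, the appropriate old and new bits;
- for a branch, the first family of units for one successor and the second family for the other.

Thresholding restores the invariant. There are at most $4kv$ hidden units, and padding with zeros makes all matrices square. ∎

Below, $v=O(w)$ for a parameter $w\ge n^{1/3}$, and every token holds its own index in binary. We use three operations, each of which takes $O(1)$ lines.

**Local circuits.** A token can evaluate any constant-depth circuit with $O(w)$ AND, OR and NOT gates of unbounded fan-in, using one line per layer. This covers incrementing and testing $O(\log n)$-bit counters. It also covers converting a number below $w$ to one-hot form, and selecting bits with a one-hot mask.

**Group OR.** Let $\rho(k,j)$ be an integer-valued bilinear form in $\xi_k$ and $\xi_j$. Token $j$ can obtain the coordinatewise OR of a register over the tokens $k$ that maximize $\rho(k,j)$.

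Following [1], use the scores $(2+2\log n)\rho(k,j)$, and subtract $\tau$ from each register bit to form the values. Each maximizer has softmax weight at least $1/n>\tau$. The other tokens have total weight at most $1/(4n)<\tau$. The sign of the sum therefore gives the OR.

In particular, $\rho$ can be minus the Hamming distance between binary group names, which is bilinear because of the constant coordinate. This gives the OR over a token's own group.

**Gather.** Suppose each token has a label in $\{0,e_1,\dots,e_w\}\subset\{0,1\}^w$, and every unit vector occurs. A token holding a set $J\subseteq\{1,\dots,w\}$ can obtain the OR of a register over the tokens labelled $e_i$ with $i\in J$. Take $\rho$ to be the inner product of the label with the indicator of $J$. If $J$ is empty, set the result to zero locally.

### A.4 Reading the graph out of the weights

**Lemma 9.** Let $\kappa$ be a power of two with $2\le\kappa\le n^{2/3}$, and put $w=n/\kappa$. Cut a matrix $R\in\{0,1\}^{n\times n}$ into $\kappa$ blocks of $w$ columns. There is a program $\mathrm{Read}$ with $O(1)$ lines and $O(w)$ coordinates that has the following properties.

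1. If all tokens hold a block number $\beta$, then after $O(\kappa^2/\log\kappa)$ steps token $j$ holds row $j$ of block $\beta$.
2. Its precision is $O(\kappa^2+\log n)$.
3. Its layout and timing do not depend on $R$.

*Proof.* The method is successive approximation, with many weights read in parallel.

**Parameters.** Put
$$c=\kappa^2,\qquad b=\min\{\kappa,w\},\qquad a=c/b.$$
These are powers of two. Since $w^3\ge n$, we have $2\le b\le a\le n$ and $b\ge\sqrt\kappa$.

Let $g$ be the largest power of two with $2^g\le b$, and put $q=2^g$. Then $g$ divides $b$, and $g\ge\frac12\log b\ge\frac14\log\kappa$.

Divide the tokens into $n/a$ consecutive groups of size $a$. Write a token as $(\gamma,i)$, where $\gamma$ is its group and $0\le i<a$.

**Storage.** Cut each block into tiles of $a$ rows and $b$ columns. A tile is indexed by its block $\beta$, its group $\gamma$, and one of $w/b$ slots $\sigma$. List its bits row by row as $y_1,\dots,y_c$, and define
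$$\theta_{\beta,\gamma,\sigma}=\sum_{k=1}^c y_k2^{-k}+2^{-c-1}.$$

There are $\kappa n/a=wb$ pairs $(\beta,\gamma)$. Concatenate their binary digits, and split the result into an address $(\alpha,h)$ with $0\le\alpha<w$ and $0\le h<b$. Define a $w\times w$ matrix $\Theta$ by
$$\Theta_{(h,\sigma),\alpha}=\theta_{\beta,\gamma,\sigma}.$$
This is the only part of the program that depends on $R$. Every token computes the address of its group locally.

**Invariant.** The program runs rounds $t=1,\dots,c/g$, with a binary counter in every token. Before round $t$, each group knows the first $(t-1)g$ bits of each of its tiles in block $\beta$.

For even $i$, token $(\gamma,i)$ stores bits $ib+1,\dots,(i+2)b$ of each tile, with unknown bits set to zero. This takes $2w$ coordinates. The stores of odd tokens are zero. All stores are cleared before the first round.

Let $z_{i,\sigma}\in[0,1)$ be the binary fraction formed by the $2b$ stored bits of token $(\gamma,i)$ in slot $\sigma$. It is a linear function of that token's state. The sum
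$$Z_\sigma=\sum_{i\text{ even}}2^{-ib}z_{i,\sigma}$$
is $\theta_{\beta,\gamma,\sigma}$ truncated after $(t-1)g$ bits.

**One comparison step.** Token $(\gamma,i)$ holds the probe value $\nu=1+(i\bmod q)$ in one-hot form. Since $q\le a$, every value in $\{1,\dots,q\}$ occurs in each group.

Put $\Lambda=c+3+\log n$. For the query $(\gamma,i)$, give the key $(\gamma',i')$ the score
$$-\Lambda\,\mathrm{Ham}(\gamma,\gamma')-\mathbf 1_{i'\text{ even}}\,i'b\ln2+\mathbf 1_{i'=1}\,(\ln\nu-tg\ln2).$$
This is bilinear once each key has computed the flag $\mathbf 1_{i'=1}$ and the bits of $\mathbf 1_{i'\text{ even}}\,i'$.

Only the first token of each group holds the one-hot code of that group's address $\alpha'$. So the following value, in coordinate $(h,\sigma)$, is linear in the key's state:
$$\mathbf 1_{i'=0}\,\Theta_{(h,\sigma),\alpha'}-z_{i',\sigma}-\mathbf 1_{i'=1}.$$

The query keeps only the coordinates whose $h$ agrees with its own address. In such a coordinate, its own group contributes exactly
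$$\theta_{\beta,\gamma,\sigma}-Z_\sigma-\nu2^{-tg}\tag{3}$$
to the unnormalized attention sum. This number is an odd multiple of $2^{-c-1}$.

All values have magnitude at most one, and $\nu2^{-tg}\le1$. The other groups therefore contribute at most $ne^{-\Lambda}\le2^{-c-3}$ in magnitude. Hence the attention line returns the sign of (3).

**Recording the digit.** Let $\delta\in\{0,\dots,q-1\}$ be the number formed by the next $g$ bits of the tile. Then
$$\delta2^{-tg}<\theta_{\beta,\gamma,\sigma}-Z_\sigma<(\delta+1)2^{-tg},$$
so (3) is positive exactly when $\nu\le\delta$.

Each token writes its outcome for slot $\sigma$ at position $(\sigma,\nu)$ of an otherwise zero register. This register has $qw/b\le w$ coordinates. A group OR gives every token the unary code of $\delta$ for every slot, and a local circuit converts these codes to binary.

The new bits belong to token $i=2\lfloor(t-1)g/(2b)\rfloor$, at digit position $(t-1)\bmod(2b/g)$. Both numbers can be read from the binary expansion of $t-1$. A local circuit with $O(w)$ gates writes the bits there, which restores the invariant.

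**Output.** After $c/g=O(\kappa^2/\log\kappa)$ rounds, each even token stores its own row and the next one. A group OR within consecutive pairs of tokens, followed by a local selection, gives each token its row.

**Precision.** The only non-dyadic constants are $\ln2$ and the numbers $\ln\nu$. Rounding them to multiples of $2^{-p}$ changes each score by at most $(c+1)2^{-p}$. Every term of the attention sum has magnitude at most one. So, for a suitable $p=O(c+\log n)$, the sum changes by at most $2n(c+1)2^{-p}\le2^{-c-3}$. The total error is at most $2^{-c-2}$, and the sign of (3) is preserved. ∎

### A.5 Composing stored and contextual knowledge

*Proof of the upper bounds in Theorem 6.* Take $\kappa$ and $w$ as in Lemma 9, with $w\ge r$. Let $R(x,y)=1$ when $x$ reaches $y$ in $G$, allowing paths of length zero. Store $R$ by Lemma 9.

**Input format.** Extend the set of vertices at which context edges end to $w$ distinct vertices $u_1,\dots,u_w$. Token $x$ holds its index and the set
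$$C_x=\{i:\ x\to u_i\text{ is a context edge}\}.$$
It also holds a tag, which is $e_i$ if $x=u_i$ and zero otherwise.

Call a path in $G$ followed by one context edge a *move*. Token $x$ will compute the set $X_x$ of indices $i$ such that $u_i$ can be reached from $x$ by one or more moves. Initially $X_x$ is empty.

**First pass.** For each block $\beta$, call $\mathrm{Read}$. Label the vertices of that block by their offsets within it, and give all other tokens the label zero. Token $x$ gathers the sets $C_y$ over the vertices $y$ of the block with $R(x,y)=1$, and adds the result to $X_x$. After the pass, $X_x$ records exactly the endpoints of single moves from $x$.

**Squaring.** Using the tags as labels, repeat the following gather $\log w$ times:
$$X_x\leftarrow X_x\cup\bigcup_{i\in X_x}X_{u_i}.$$
By induction, after $k$ repetitions $X_x$ records exactly the endpoints of sequences of between $1$ and $2^k$ moves. In a shortest nonempty sequence to a given endpoint, the moves end at distinct vertices. Such a sequence has at most $w$ moves, so $X_x$ is now complete.

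**Second pass.** Splitting a path after its last context edge shows that $x$ reaches $y$ in $G+G_{\rm ctx}$ exactly when
$$R(x,y)=1\quad\text{or}\quad R(u_i,y)=1\text{ for some }i\in X_x.$$
For each block, call $\mathrm{Read}$ again. Token $x$ gathers the rows held by the tokens $u_i$ with $i\in X_x$, and takes the OR with its own row. It now holds the answers for all $y$ in the block.

The control flow depends only on counters. Each answer therefore appears at a predetermined loop and coordinate.

**Cost.** The program has $O(1)$ lines, including two copies of $\mathrm{Read}$. By Lemma 8, it uses
$$\text{width }O(n/\kappa),\qquad O\Big(\frac{\kappa^3}{\log\kappa}+\log n\Big)\text{ loops},\qquad\text{precision }O(\kappa^2+\log n).\tag{4}$$

**Choosing $\kappa$.** Let $\eta>0$ be a small absolute constant, and put
$$\kappa_0=\min\big\{n/r,\ n^{2/3},\ \eta(T\log T)^{1/3},\ \eta\sqrt p\big\},$$
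where $n/0=\infty$.

If $\kappa_0<2$, then $f(\log T)=\Omega(n)$, and we use the theorem of [1]. It solves the problem for every context at width $2n$ in at most $1+\log n$ loops. Its attention gain can be rounded up to an integer of size $O(\log n)$, and its other weights are $0$ or $1$.

Otherwise, let $\kappa$ be the largest power of two not exceeding $\kappa_0$. If $\kappa\le T^{1/4}$, then $\kappa^3/\log\kappa\le T^{3/4}$. If $\kappa>T^{1/4}$, then $\kappa^3/\log\kappa\le4\eta^3T$. For small $\eta$ and large $C$, the costs in (4) fit within $T$ loops and precision $p$. The width is $O(n/\kappa_0)=O(f(\log T))$.

**Several prompts.** With the empty context, the answers are the entries of $R$. Let each prompt specify a starting block, from which the program reads $\lceil\kappa/m\rceil$ blocks in cyclic order. The $m$ prompts can cover all the blocks. One run takes
$$O\Big(\frac{\kappa^2+\kappa^3/m}{\log\kappa}\Big)$$
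loops. Repeating the preceding argument with
$$\kappa_0=\min\big\{n^{2/3},\ \eta(T\log T)^{1/2},\ \eta(mT\log T)^{1/3}\big\}$$
gives width $O(f_m(\log T))$. ∎

**Scope and remaining gaps.** The lower bounds hold under any fixed attention mask, including the causal one, because a mask only removes terms from the polynomials in Lemma 7. They rely on the state being finite and do not cover exact real activations. The constructions use full attention and high-precision weights. They do not describe what training finds, and they do not conflict with the flat capacity measured in [1, 8]. For $T=n^{o(1)}$, the two sides of Theorem 6 can differ by a factor of order $(\log n/\log T)^{1/3}$ for $d^*$ and $(\log n/\log T)^{1/2}$ for $d_m$.
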